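# A Short Proof that GENEPART is NP-Complete

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The GENEPART problem of Mumey, Showe and Showe asks for a partition of microarray samples and a set of genes whose sorted expression values change class as seldom as possible. We give a short proof that its decision version is NP-complete. When equal values may be sorted in the most favorable order, as in the original argument, GENEPART on the incidence matrix of a graph, with two equal classes and all genes selected, is the minimum bisection problem. A separate argument shows that the problem stays NP-complete when no gene has two equal values, so its hardness does not depend on how ties are treated.

## INTRODUCTION

Mumey, Showe and Showe [3] proposed clustering expression data by coloring each sample according to its class and counting the color changes along the sorted values of each gene. Their theoretical result is that the resulting problem, GENEPART, is NP-complete. Related accounts appear in [4, 6]. We have not examined their full texts, and our comparisons are with [3].

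The proof sketched in [3] starts from the question of whether a graph on $n$ vertices contains a complete bipartite subgraph with sides $L$ and $R$ of size $n/2$. Each edge becomes a gene with values $-1$ and $+1$ at its endpoints and $0$ elsewhere. One then asks for $n^2/4$ genes with a single color change each, and argues that these must form the required subgraph.

That argument has a gap, because its starting problem can be solved in polynomial time. Every vertex of $L$ is adjacent to every vertex of $R$ exactly when $L$ is a union of connected components of the complement graph. Dynamic programming decides in $O(n^2)$ steps whether some of the component sizes add up to $n/2$.

We keep from [3] the idea that vertices are samples and edges are genes, each costing one or two color changes. The simplification is to dispense with gene selection. We use the ordinary 0/1 incidence matrix and keep all of its rows, so that the objective function itself measures the size of a cut. No subgraph has to be selected or reconstructed, and one identity gives both directions of the reduction.

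The next two sections fix the definitions, and the section after them contains the whole proof. We then strengthen the result to matrices without ties, a case that the construction in [3] does not address.

## DEFINITIONS

Let $E$ be a rational $m \times n$ matrix whose rows are genes and whose columns are samples. A partition $P=\{P_1,\dots,P_k\}$ of the samples gives each sample one of $k$ colors. For a gene $g$, list the samples in nondecreasing order of their values in row $g$. The *color change* of $g$ is the number of consecutive pairs with different colors. Its *B&W change* is the minimum, over $c$, of the number of consecutive pairs with exactly one member in $P_c$. Put

$$\text{score}(g)=\text{color change}(g)+\text{B\&W change}(g).$$

For $k=2$ the two criteria count the same pairs, so the score is twice the color change.

A row with equal values can be sorted in several ways. As in the proof in [3], we use an order that gives the lowest score. Lemma 2 will show that hardness holds without this convention.

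## GENEPART DECISION PROBLEM

**Input:** A matrix $E$, a number of classes $k$, a minimum class size $s$, a number of genes $p$, and a bound $B$.

**Question:** Are there a partition $P$ into $k$ classes, each of size at least $s$, and a set $G$ of $p$ genes such that $\sum_{g\in G}\text{score}(g)\le B$?

## COMPUTATIONAL COMPLEXITY

A *bisection* of a graph is a partition $P$ of its vertices into two classes of equal size. We write $\text{cut}(P)$ for the number of edges between the classes. The only outside result we need is the NP-completeness of MINIMUM BISECTION: given a simple graph with an even number of vertices and an integer $b$, decide whether some bisection has $\text{cut}(P)\le b$. This is due to Garey, Johnson and Stockmeyer [1]. (It follows from their theorem on unweighted maximum cut by doubling the vertex set with isolated vertices and complementing the graph.) We may assume that the graph has $n\ge4$ vertices and at least one edge.

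**Lemma 1:** With ties sorted favorably, GENEPART is NP-complete, even for 0/1 matrices with $k=2$, $s=n/2$ and $p=m$.

**Proof:** The partition, the gene set and the sorting orders form a certificate, so the problem is in NP.

Given a graph with $n$ vertices and $m$ edges, let $E$ be its incidence matrix: the row of an edge $uv$ has ones in columns $u$ and $v$ and zeros elsewhere. Set $k=2$, $s=n/2$ and $p=m$. Then every gene is selected, and the feasible partitions are the bisections. Fix one, with colors black and white, and consider the row of $uv$.

- If $u$ and $v$ have the same color, say black, the row has one color change. Both colors occur, and we can list all the white samples first.
- If $u$ and $v$ have different colors, the row has two color changes. Both colors occur among the ones and, since $n\ge4$, among the zeros. This forces two changes, and the order white zeros, black zeros, black one, white one has exactly two.

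Hence

$$\sum_g \text{score}(g)=2m+2\,\text{cut}(P),$$

and taking $B=2m+2b$ reduces MINIMUM BISECTION to GENEPART in polynomial time. ∎

## MATRICES WITHOUT TIES

Lemma 1 completes the proof of the result stated in [3]. An implementation, however, might break ties by some other rule, such as sample number. To cover every rule at once, we replace the row of an edge by several rows that together treat all the other samples alike. The orders we use come from Walecki's zigzag construction [2], in the form used by Williams for balanced Latin squares [5]. We verify the property we need in the proof.

**Lemma 2:** GENEPART is NP-complete for matrices in which every row is a permutation of $1,\dots,n$, even with $k=2$, $s=n/2$ and $p=m$.

**Proof:** Membership in NP is as before. Take a graph with $n=2h\ge4$ vertices and $q$ edges, and put $r=n-2$. The sequence

$$0,\ 1,\ -1,\ 2,\ -2,\ \dots,\ r/2$$

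contains each residue modulo $r$ once. Its successive differences $1,-2,3,-4,\dots,r-1$ contain each nonzero residue once: since $r$ is even, the positive terms give the odd residues and the negative terms give the nonzero even ones. So among the $r$ translates of the sequence, each residue comes first once, and each ordered pair of distinct residues occurs consecutively once.

For each edge $uv$, label the other $r$ vertices by the residues modulo $r$. For each residue $t$, create a gene that assigns the values $1,\dots,n$ to the samples in the order

$$u,\ v,\ t,\ t+1,\ t-1,\ t+2,\ t-2,\ \dots,\ t+r/2 .$$

Across these $r$ genes, $u$ is next to $v$ exactly $r$ times, $v$ is next to each labeled vertex once, and any two labeled vertices are next to each other twice. There are no other consecutive pairs.

Now fix a bisection $P$. If $u$ and $v$ have the same color, then $h-2$ labeled vertices share that color and $h$ do not. The total color change of the $r$ genes is

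$$0+h+2h(h-2)=h(n-3).$$

If $u$ and $v$ have different colors, there are $h-1$ labeled vertices of each color, and the total is

$$r+(h-1)+2(h-1)^2=h(n-3)+(n-1).$$

Set $k=2$, $s=h$ and $p=m=qr$. Summing over the edges and doubling gives

$$\sum_g\text{score}(g)=qn(n-3)+2(n-1)\,\text{cut}(P).$$

The matrix can be built in polynomial time, and $B=qn(n-3)+2(n-1)b$ completes the reduction from MINIMUM BISECTION. ∎

## DISCUSSION AND FUTURE WORK

GENEPART combines two choices, a set of genes and a partition of the samples. Both lemmas show that the second choice is NP-hard on its own, already for two classes. By Lemma 2 this holds under every rule for breaking ties. Since the two criteria agree for two classes, it also holds for either criterion alone.

Keeping every gene also gives a way to repair the construction in [3]. With favorable ties and two nonempty classes, a row of that construction has one color change if its edge is cut and two otherwise. Setting $s=1$ and $p=m$ therefore gives a reduction from maximum cut.

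Our argument without ties does use the minimum class size. If there are no ties, $k=2$, $s=1$ and $p=m$, the problem asks for a minimum cut in the multigraph that joins consecutive samples of every gene, and so it is solvable in polynomial time. It would be interesting to know whether minimum cuts of this kind give useful lower bounds for the branch-and-bound search of [3].
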